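# On the Necessity of Bellman Error: Best-Case Reward Models for Naive-Proposal Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Lu showed that Sequential Monte Carlo (SMC) samples a reward-tilted distribution over $T$ reasoning steps with $O(T)$ particles if the reward model has bounded one-step ratios and Bellman error $O(1/T)$. We determine how far a better reward model can improve this bound. We keep their algorithm, with the naive proposal and multinomial resampling at every step. We consider finite-alphabet tasks whose exact value function changes by at most a factor $L$ per step.

Fix $L\ge2$ and a total variation accuracy. On the worst-case task, the **best** reward model with Bellman error at most $\varepsilon\le1$ needs
$$\Theta\big(\min\{T,1/\varepsilon\}\big)$$
particles. Thus every reward model with error $O(1/T)$, including the perfect one, can need $\Omega(T)$ particles, while a suitably imperfect one needs only $O(1)$. If the terminal scores may also be changed, $O(L^2)$ particles sample exactly at every horizon. These horizon-free results are existence theorems. We also give two closed-form corrections of the exact value function. They need $O(T^{1/2})$ and $O(T^{1/3})$ particles, and the second changes the terminal scores.

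## 1 Introduction

SMC is a standard way to spend extra computation when sampling from a language model [1, 2, 3]. It extends a population of partial solutions, scores them with a reward model, and resamples them according to their scores. The reward model is usually trained to approximate the exact value function $V^*$ [2, 4].

Zhu and Lu [1] measure the quality of this approximation by the Bellman error. They prove that error $O(1/T)$ makes $O(T)$ particles sufficient. Golowich et al. [3] prove that $\Omega(\sqrt T)$ particles can be necessary even with $V^*$, and they avoid this obstruction by changing the algorithm. Neither result says what the unchanged algorithm can gain from a different reward model.

> *If we may choose the reward model, how few particles can SMC use, and should we ask for a small Bellman error?*

The answer depends on an effect that Gillespie identified in population genetics [5]. In a population of size $N$, a lineage whose offspring number has variance $\sigma^2$ loses about $\sigma^2/N$ in fitness. Zero Bellman error gives every lineage the same mean weight, so it leaves this loss uncorrected. We show that a Bellman error of order $1/N$ is both necessary and sufficient to correct it over long horizons.

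### 1.1 Contribution

All results concern naive-proposal SMC with multinomial resampling, on finite-alphabet tasks satisfying Assumption 3.1. Table 1 summarizes them.

- **Lower bound: small Bellman error forces many particles.** There is a binary task on which every reward model with Bellman error at most $\varepsilon$ needs $\Omega(\min\{T,1/\varepsilon\})$ particles (Theorem 4.1). No reward model with error $O(1/T)$ improves the linear bound of [1].
- **Exact SMC at every horizon.** For $N\ge CL^2$, there are scores with Bellman error at most $4L/N$ for which SMC is exact (Theorem 5.1). These scores may differ from the true reward on complete trajectories.
- **A matching upper bound.** For fixed $L$ and accuracy, and any $N$ above a constant, there is an accurate reward model with Bellman error $O(1/N)$ and the true terminal reward (Theorem 5.2).
- **Explicit corrections.** Two formulas in terms of $V^*$ already give polynomial savings (Section 6).

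**Table 1.** Particle complexity on the worst-case task, for fixed $L\ge2$ and accuracy.

| Twist | True terminal reward | Bellman error | Particles |
|---|---|---|---|
| Any such reward model, including $V^*$ ([1], Thm. 4.1) | yes | $O(1/T)$ | $\Theta(T)$ |
| Second-moment twist (Prop. 6.1) | yes | $O(1)$ | $O(T^{1/2})$ |
| Odds twist (Prop. 6.2) | no | $O(1/N)$ | $O(T^{1/3})$ |
| Theorem 5.1 | no | $O(1/N)$ | $O(1)$, exact |
| Theorem 5.2 | yes | $O(1/N)$ | $O(1)$ |

## 2 Preliminaries

Appendix A collects the notation. We fix the prompt and write $\pi(a\mid u)$ for the probability that the base model appends token $a$ to prefix $u$. Alphabets are finite, and we consider only prefixes of positive probability.

### 2.1 Naive-proposal SMC

Let $G$ be a positive function on nonempty prefixes, called the *potential*. The algorithm starts with $N$ copies of the empty prefix. At each time $t=1,\dots,T$ it performs three operations.

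1. **Propagate.** Extend each particle independently by one token from $\pi$, giving $u_t^1,\dots,u_t^N$.
2. **Weight.** Form $\rho_t=\sum_iW_t^i\delta_{u_t^i}$, where $W_t^i=G(u_t^i)/\sum_jG(u_t^j)$.
3. **Resample.** Draw $N$ independent particles from $\rho_t$. Their empirical measure is $\eta_t$.

The output is a uniformly chosen final particle. Its law is $q=\mathbb E\rho_T$. We set $\rho_0=\eta_0=\delta_\varnothing$.

### 2.2 Perturbing the potential

**Lemma 2.1.** *Let $G'=Ge^{-b}$ with $|b|\le1/2$. Run SMC with $G$ and with $G'$ from the same population over a time window. The laws of the two runs, including ancestor indices, satisfy*
$$\mathrm{KL}(\mathbb P_G\,\|\,\mathbb P_{G'})\le N\sum_t\mathbb E_G\operatorname{Var}_{\rho_t}(b).$$

*Proof.* Only the resampling draws differ. Each draw at time $t$ contributes $\log\rho_t(e^{-(b-\rho_tb)})$ to the chain rule. This is at most $\operatorname{Var}_{\rho_t}(b)$, because $e^z\le1+z+z^2$ for $|z|\le1$. ∎

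## 3 Problem Setting

A *task* consists of a base model $\pi$ and a terminal reward $\phi>0$ on trajectories of length $T$. Its target is $\tilde\pi\propto\pi\phi$. Define
$$V^*(u)=\mathbb E_\pi[\phi\mid u],\qquad g(ua)=\frac{V^*(ua)}{V^*(u)}.$$
Then $\tilde\pi(a\mid u)=\pi(a\mid u)g(ua)$.

**Assumption 3.1 (Ratio bound).** The task satisfies $1/L\le g\le L$.

A *twist* is any positive function $\hat V$ on prefixes. SMC uses it through the potential $G(ua)=\hat V(ua)/\hat V(u)$. Following [1], a *reward model* is a twist that equals $\phi$ on complete trajectories. A twist has *Bellman error at most $\varepsilon$* if
$$m(u):=\sum_a\pi(a\mid u)G(ua)\in\big[(1+\varepsilon)^{-1},\,1+\varepsilon\big]\qquad\text{for all }|u|<T.$$

**Best-case particle complexity.** For a given task, consider the least $N$ such that some reward model with Bellman error at most $\varepsilon$ achieves $\|q-\tilde\pi\|_{\rm TV}\le\delta$. Let $N^\star_{L,\delta}(T,\varepsilon)$ be the supremum of this number over all tasks of horizon $T$ satisfying Assumption 3.1.

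**Earlier choices of twist.** The closest work falls into three groups.

- **Approximating $V^*$.** Twist learning [2] takes $V^*$ as its goal. Theorem 5.1 of [1] bounds the sampling error by $L^6T(1+\varepsilon)^{6(T-1)}/(2N)$ for any reward model with $1/L\le G\le L$ and Bellman error at most $\varepsilon$. The lower bounds of [1] let an adversary choose the reward model, whereas in $N^\star$ the user chooses it.
- **Minimizing variance.** Chraibi et al. [6] show that $\mathbb E_{a\sim\pi(\cdot\mid u)}[V^*(ua)^2]^{1/2}$ is the twist minimizing the asymptotic variance of the normalizing-constant estimate. So $V^*$ is already known to be suboptimal for that purpose. Our criterion is the law of the sampled trajectory at finite $N$.
- **Correcting one resampling step.** Skare, Bølviken and Holden [7] modify the weights of sampling-importance resampling to cancel its first-order bias. Our odds weights use the same idea. Our additional work is to control the bias uniformly in $T$, remove it entirely, and then restore the terminal reward.

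**Remark 3.2 (Scope).** We study what a reward model can do for one fixed algorithm. Given $V^*$, stepwise rejection sampling is already exact [4], so Theorem 4.1 is not a lower bound for all samplers. Our twists depend on the task and may depend on $N$. We make no claim about the cost of learning them.

## 4 Lower Bound for Every Reward Model

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For all integers $T,n\ge1$ and all $\varepsilon\ge0$, there is a task with at most two tokens per step, satisfying Assumption 3.1 with $L=2$, such that*
$$\|q-\tilde\pi\|_{\rm TV}\ \ge\ 1-C\sqrt{n(\varepsilon+1/T)}$$
*for every $N\le n$ and every reward model with Bellman error at most $\varepsilon$.*

*Sketch of proof.* The task consists of blocks much longer than $n$. Each block starts with a fair choice between a noisy and a quiet continuation of equal value. A reward model must end at $\phi$, so small Bellman error forces it to imitate $V^*$ on most blocks. On those blocks, Gillespie's effect favors the quiet continuation by a constant margin. Counting noisy blocks then distinguishes $q$ from $\tilde\pi$. Appendix B gives the proof. ∎

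For $\varepsilon=0$, this raises the $\Omega(\sqrt T)$ bound of [3] to $\Omega(T)$. For $\varepsilon>0$, it also rules out a reward model designed with full knowledge of the task and of $N$.

## 5 Complexity of SMC with the Best Reward Model

### 5.1 Exact sampling

**Theorem 5.1.** *There is an absolute constant $C$ such that, for every task satisfying Assumption 3.1 and every $N\ge CL^2$, some twist gives $q=\tilde\pi$. Its Bellman error is at most $4L/N$, and its potential satisfies $|\log(G/g)|\le CL^2/N$.*

**Why the horizon disappears.** We use potentials $G=h/(1-h/N)$, where $h$ has conditional mean one. They make every lineage neutral up to $O_L(N^{-2})$ per step. Competition between lineages lasts about $N$ steps, after which one has taken over. Hence the entire future changes each conditional token probability by only a factor $1+O_L(1/N)$. Brouwer's theorem then lets us correct all these factors simultaneously.

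Exactness requires changing the terminal scores. For $T=1$ and $G=g$,
$$\frac{q(a)}{\tilde\pi(a)}=\mathbb E\,\frac{N}{g(a)+g(a_2)+\dots+g(a_N)},\qquad a_j\overset{\rm iid}\sim\pi,$$
which is strictly decreasing in $g(a)$. Exactness can also require $N\ge L$, since $q(a)\le N\pi(a)$.

### 5.2 Keeping the terminal reward

**Theorem 5.2.** *For every $L\ge1$ and $\delta\in(0,1)$ there is $C=C(L,\delta)$ with the following property. For every task satisfying Assumption 3.1 and every $N\ge C$, some reward model satisfies*
$$\|q-\tilde\pi\|_{\rm TV}\le\delta,\qquad|\log(G/g)|\le C/N.$$
*In particular, its Bellman error is at most $2C/N$.*

*Sketch of proof.* We use Theorem 5.1 until the last $O(N)$ steps. Its corrections must be undone before time $T$. We undo most of them when nearly all particles share the prefix on which they depend, so that normalization hides the change. The most recent corrections are undone slowly. On the last stretch we multiply $V^*$ by a slowly varying estimate of the second moment of the weights, which cancels Gillespie's effect there. Appendix C gives the proof. ∎

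**Corollary 5.3.** *Fix $L\ge2$ and $\delta\in(0,1)$. Uniformly over $T\ge1$ and $\varepsilon\in[0,1]$,*
$$N^\star_{L,\delta}(T,\varepsilon)=\Theta_{L,\delta}\big(\min\{T,1/\varepsilon\}\big).$$

**Remark 5.4 (Time complexity and constants).** The algorithm makes $NT$ calls to the base model. The best reward model therefore needs $\Theta(T^2)$ calls when $\varepsilon=O(1/T)$, and $\Theta(T)$ calls when $\varepsilon$ is a positive constant. Our constant $C(L,\delta)$ is very large, and we do not claim its dependence on $L$ or $\delta$ is sharp. Proposition 6.3 gives polynomial dependence on $1/\delta$ when the Bellman error is unrestricted.

## 6 Beyond Existence: Explicit Twists

### 6.1 Two corrections of the value function

The first correction keeps the terminal reward and does not depend on $N$.

**Proposition 6.1 (Second-moment twist).** *Under Assumption 3.1, the reward model*
$$\hat V(u)=\frac{\mathbb E_{a\sim\pi(\cdot\mid u)}[V^*(ua)^2]}{\mathbb E_{a\sim\pi(\cdot\mid u)}[V^*(ua)]}\quad(|u|<T),\qquad\hat V(u)=\phi(u)\quad(|u|=T),$$
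*satisfies $\|q-\tilde\pi\|_{\rm TV}=O_L(\sqrt T/N)$.*

The second is a pointwise change of the weights.

**Proposition 6.2 (Odds twist).** *There is an absolute constant $C$ such that, under Assumption 3.1 and for $N\ge CL^2$, the potential $G=g/(1-g/N)$ satisfies*
$$\|q-\tilde\pi\|_{\rm TV}\le CL^2\sqrt{T/N^3}.$$

Using the second-moment twist on the last stretch of Theorem 5.2 gives a quantitative horizon-free bound.

**Proposition 6.3.** *Under Assumption 3.1, for every $N\ge2$ some reward model satisfies $\|q-\tilde\pi\|_{\rm TV}=O_L(N^{-1/4}\log N)$.*

The proofs are in Appendix D.

### 6.2 Takeaway

A small Bellman error protects SMC against an arbitrary reward model, as [1] shows. It also prevents the reward model from compensating for the finite population. Saving particles on every task requires a Bellman error of order $1/N$, and that much is enough.

## References

[1] Y. Zhu and Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

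[2] S. Zhao, R. Brekelmans, A. Makhzani and R. Grosse. Probabilistic inference in language models via twisted sequential Monte Carlo. ICML, 2024.

[3] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster and A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

[4] D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski and D. J. Foster. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.

[5] J. H. Gillespie. Natural selection for within-generation variance in offspring number. *Genetics* 76, 1974.

[6] H. Chraibi, A. Dutfoy, T. Galtier and J. Garnier. Optimal potential functions for the interacting particle system method. arXiv:1811.10450.

[7] Ø. Skare, E. Bølviken and L. Holden. Improved sampling-importance resampling and reduced bias importance sampling. *Scandinavian Journal of Statistics* 30, 2003.

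[8] J. F. C. Kingman. On the genealogy of large populations. *Journal of Applied Probability* 19A, 1982.

[9] T. Tao. Szemerédi's regularity lemma revisited. *Contributions to Discrete Mathematics* 1, 2006.

---

## A Notations

| Symbol | Meaning |
|---|---|
| $\tilde{\mathbb E}$ | Expectation over a trajectory drawn from $\tilde\pi$ |
| $q(u)$, $\tilde\pi(u)$ | Probability that a trajectory extends $u$ |
| $P$ | Target kernel, $Pf(u)=\sum_a\tilde\pi(a\mid u)f(ua)$ |
| $\operatorname{Var}_Pf$ | The function $P(f^2)-(Pf)^2$ |
| $w$ | $w(u)=Pg(u)=\sum_a\pi(a\mid u)g(ua)^2\in[1,L]$ |
| $\rho_t$, $\eta_t$ | Particle measures before and after resampling |
| $\mathcal F_t$ | History up to and including the resampling at time $t$ |
| $\mathbb E_t$ | Expectation given the history just before that resampling |
| $1\pm\kappa$ | A number in $[1-\kappa,1+\kappa]$ |

## B Proofs in Section 4

All constants in this appendix are absolute. Put $\theta=\sqrt{n(\varepsilon+1/T)}$. We may assume $\theta\le\theta_0$ for a small constant $\theta_0\le1/4$, since otherwise the theorem is trivial with $C\ge1/\theta_0$. Set $\ell=\lceil n/\theta\rceil$ and $K=\lfloor T/(2\ell)\rfloor$. Then $\ell\le2n/\theta$ and $K\ge T/(4\ell)$, so
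$$N\le\theta\ell,\qquad\varepsilon N\le\theta^2,\qquad\varepsilon\ell\le2\theta,\qquad K\ge\frac1{8\theta},\qquad\varepsilon T\le8\theta K.\tag{B.1}$$

**Hard task.** There are $K$ blocks of length $2\ell$, followed by deterministic tokens. Under $\pi$, the blocks are independent and are generated as follows.

- The first token is the *type*, which is noisy or quiet with equal probability.
- Tokens $2,\dots,\ell$ are fair bits in a noisy block and deterministic in a quiet block.
- The last $\ell$ tokens are deterministic.

The reward $\phi$ is the product of a factor $3/2$ for each random bit equal to $1$ and a factor $1/2$ for each random bit equal to $0$. Thus $g\in\{1/2,1,3/2\}$. Under $\tilde\pi$, the types remain independent and fair, and each random bit equals $1$ with probability $3/4$.

For $N=1$ we have $q=\pi$. The number of blocks starting with (noisy, $1$) is $\mathrm{Bin}(K,1/4)$ under $q$ and $\mathrm{Bin}(K,3/8)$ under $\tilde\pi$. Chebyshev's inequality gives distance $1-O(1/K)=1-O(\theta)$. From now on $N\ge2$.

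**Step 1 (The reward model imitates $V^*$ on most blocks).** Write $G(ua)=m(u)h(ua)$. Then $\pi^h(a\mid u):=\pi(a\mid u)h(ua)$ defines a law on trajectories, whose kernel we call $P^h$. We have $h\le2$ everywhere, and $h=1$ on deterministic tokens.

Since $\hat V=\phi$ at time $T$, the density $\tilde\pi/\pi^h$ is proportional to the product of the $T$ values of $m$ along the trajectory. It is therefore at most $(1+\varepsilon)^{2T}$, and
$$\mathrm{KL}(\tilde\pi\,\|\,\pi^h)\le2\varepsilon T\le16\theta K.$$

Let $\alpha>0$ be a small constant, fixed in Step 3. Call a prefix $u$ at the start of a block *good* if the laws of that block given $u$ satisfy $\mathrm{KL}(\tilde\pi(\cdot\mid u)\,\|\,\pi^h(\cdot\mid u))\le\alpha$. By the chain rule,
$$\tilde{\mathbb E}\,\#\{\text{blocks whose starting prefix is not good}\}\le16\theta K/\alpha.\tag{B.2}$$

**Step 2 (One-step estimates).** For $0\le f\le1$, put $y=\eta_tP^hf$. We claim that
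$$\big|\mathbb E[\eta_{t+1}f-y\mid\mathcal F_t]\big|=O(1/N),\qquad\mathbb E[(\eta_{t+1}f-y)^2\mid\mathcal F_t]=O(1/N).\tag{B.3}$$

Dropping the factors $m$ changes the normalized weights by at most $1-(1+\varepsilon)^{-2}\le2\varepsilon\le2/N$ in total variation. Let $h_i,f_i$ be the values at the propagated particles, and set
$$U=\frac1N\sum_ih_i(f_i-y),\qquad\Delta=\frac1N\sum_ih_i-1.$$
Given $\mathcal F_t$, both are centered with variance $O(1/N)$. Without the factors $m$, the error before resampling is $R=U/(1+\Delta)\in[-1,1]$. The identities
$$R=U-R\Delta=U-U\Delta+R\Delta^2$$
show that its mean and second moment are $O(1/N)$. Resampling adds a centered error of variance at most $1/N$. This proves (B.3).

**Step 3 (The noisy type loses).** Start a block from $N$ copies of a good prefix $u$, and count time from the start of the block. Let $X_t$ be the fraction of noisy particles after resampling. We show that, for a constant $\gamma>0$,
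$$\mathbb EX_{2\ell}\le\tfrac12-\gamma.\tag{B.4}$$

By Pinsker's inequality, $h=1+O(\sqrt\alpha)$ on the two type tokens. Hence
$$\mathbb EX_1\le\tfrac12+O(\sqrt\alpha),\qquad\mathbb E[X_1(1-X_1)]\ge\tfrac14(1-1/N)^2-O(\sqrt\alpha)\ge\tfrac1{16}-O(\sqrt\alpha).$$

For $1\le t<\ell$, let $\Lambda_t$ be the set of noisy prefixes $v$ at time $t$ with $|\pi^h(1\mid v)-1/2|<1/8$. At each such prefix, the next-token KL divergence is at least $1/32$. So $\tilde\pi(\Lambda_t\mid u)\le32\alpha$, and Pinsker's inequality gives $\pi^h(\Lambda_t\mid u,\text{noisy})=O(\sqrt\alpha)$. Iterating (B.3) from time $1$ yields
$$\mathbb E\eta_t(\Lambda_t)\le O\Big(\sqrt\alpha+\frac{t-1}N\Big),\qquad\mathbb E[X_t(1-X_t)]\ge\frac1{16}-O\Big(\sqrt\alpha+\frac{t-1}N\Big).$$
Define $Y_t=(1-X_t)(X_t-\eta_t(\Lambda_t))\ge0$. There is therefore a constant $c\in(0,1]$ such that, for all sufficiently small $\alpha$,
$$\mathbb EY_t\ge1/32\qquad\text{for }1\le t\le1+cN.$$
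This range contains at least $cN$ integers, all smaller than $\ell$.

We now compute the drift of $X_t$. Quiet particles have $h=1$. Without the factors $m$, the total normalized weight of the noisy particles at time $t+1$ is
$$\frac{X_t+\Delta}{1+\Delta}=X_t+(1-X_t)\frac{\Delta}{1+\Delta}\le X_t+(1-X_t)\Big(\Delta-\frac{\Delta^2}2\Big),$$
where we used $0<1+\Delta\le2$. At a noisy prefix outside $\Lambda_t$, the next value of $h$ has variance at least $1/16$. Consequently, for $1\le t<\ell$,
$$\mathbb E[X_{t+1}-X_t\mid\mathcal F_t]\le2\varepsilon-\frac{Y_t}{32N}.$$
For $t\ge\ell$, the drift is at most $2\varepsilon$. Summing gives
$$\mathbb EX_{2\ell}\le\tfrac12+O(\sqrt\alpha)+8\theta-\frac c{1024}.$$
Choosing $\alpha$ and $\theta_0$ small proves (B.4) with $\gamma=c/2048$.

**Step 4 (The population coalesces in each block).** During the last $\ell$ steps of a block, the potentials are the factors $m$. By Lemma 2.1, (B.1) and Pinsker's inequality, replacing them by $1$ changes the law of these steps by at most $\sqrt{N\ell\varepsilon^2/2}\le\theta$.

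With equal weights, the genealogy is that of the Wright–Fisher model [8]. Let $k_r$ be the number of ancestors $r$ steps back. The Bonferroni inequalities give
$$\mathbb E[k_{r+1}\mid k_r]=N\big(1-(1-1/N)^{k_r}\big)\le k_r-\frac{k_r(k_r-1)}{3N}.$$
By Jensen's inequality, $a_r=\mathbb Ek_r-1$ satisfies $a_{r+1}\le a_r-a_r^2/(3N)$. Hence $a_\ell\le3N/\ell\le3\theta$. The tokens in these steps are deterministic, so all particles are identical at the end of the block with probability at least $1-4\theta$.

**Step 5 (A distinguishing event).** Let $\Sigma$ count the noisy blocks of a trajectory that start at a good prefix. Let $\mathcal E=\{\Sigma\ge(1-\gamma)K/2\}$.

Under $\tilde\pi$, the number of noisy blocks is $\mathrm{Bin}(K,1/2)$. Chebyshev's inequality, together with Markov's inequality applied to (B.2), gives $\tilde\pi(\mathcal E)\ge1-O(\theta)$.

For SMC, let $I_b$ indicate that block $b$ starts from $N$ copies of a good prefix and ends with only noisy particles. By (B.4), its conditional mean given the earlier blocks is at most $1/2-\gamma$. Let $M$ count the block ends at which the particles are not all identical. Then $\mathbb EM\le4\theta K$, and the output satisfies
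$$\Sigma\le\sum_bI_b+2M.$$
Apply Chebyshev's inequality to the martingale part of $\sum_bI_b$ and Markov's inequality to $M$. This gives $q(\mathcal E)=O(1/K+\theta)=O(\theta)$, which proves Theorem 4.1. ∎

## C Proofs in Section 5

### C.1 Odds potentials

Let $h$ satisfy $1/H\le h\le H$ and $\sum_a\pi(a\mid u)h(ua)=1$ for all $u$. In this subsection $G=h/(1-h/N)$ and $N\ge C_0H^2$, where $C_0$ is a sufficiently large absolute constant.

**Lemma C.1 (Near-neutrality).** *There is an absolute constant $C_1$ such that, with $\kappa=C_1H^2/N^2$,*
$$\mathbb E[W_t^i\mid\mathcal F_{t-1},u_t^i]=\frac{h(u_t^i)}N(1\pm\kappa).$$

*Proof.* Put $\vartheta=H/N$ and $\xi_j=h(u_t^j)/N\le\vartheta$. Define
$$\Delta=\sum_{j\ne i}\frac{\xi_j}{1-\xi_j}-1,\qquad z=(1-\xi_i)\Delta.$$
Direct substitution gives $W_t^i=\xi_i/(1+z)$. All expectations below are conditional as in the statement. The $\xi_j$ with $j\ne i$ are independent with mean $1/N$.

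Let $\sigma=\sum_{j\ne i}\mathbb E\xi_j^2\le\vartheta$. Expanding $\xi/(1-\xi)=\xi+\xi^2+O(\xi^3)$ gives
$$\mathbb E\Delta=\sigma-\frac1N+O(\vartheta^2),\qquad\operatorname{Var}\Delta=\sigma-\frac1N+O(\vartheta^2).$$
Both are $O(\vartheta)$, and therefore $\mathbb E[-z+z^2]=O(\vartheta^2)$.

The summands in $\Delta$ lie in $[0,2\vartheta]$, and their means sum to at most $2$. So for $k\ge2$, the $k$-th cumulant of $\Delta$ is $O_k(\vartheta^{k-1})$. The moment–cumulant formula gives $|\mathbb E\Delta^k|=O_k(\vartheta^{\lceil k/2\rceil})$. Now write
$$\frac1{1+z}=1-z+z^2-z^3+\frac{z^4}{1+z}.$$
We have $1+z\ge\min\{1,1+\Delta\}\ge1/(2H)$. Separating the cases $z\ge-1/2$ and $z<-1/2$ bounds the last term by $2\Delta^4+8H\Delta^6$. Its mean is $O(\vartheta^2+H\vartheta^3)=O(\vartheta^2)$. Hence $\mathbb E[1/(1+z)]=1+O(\vartheta^2)$. ∎

Take $C_0$ large enough that $\lambda:=4N\kappa\le1/2$. For a prefix $u$ of length $s$ and $t\ge s$, let $X_t^u$ be the $\eta_t$-mass of the extensions of $u$. Set $F(u)=\mathbb EX_s^u$ and $R(u)=q(u)/F(u)$.

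**Lemma C.2 (The future has bounded influence).** *For all such $u$ and $t$,*
$$\mathbb E[X_t^u(1-X_t^u)]\le\Big(1-\frac1{2N}\Big)^{t-s}F(u).\tag{C.1}$$
*Moreover, $|R(u)-1|\le\lambda$ and*
$$\frac{q(a\mid u)}{\pi(a\mid u)h(ua)}=(1\pm\kappa)\frac{R(ua)}{R(u)}.\tag{C.2}$$

*Proof.* Write $X=X_t^u$ and $p=\mathbb E[X_{t+1}^u\mid\mathcal F_t]$. By Lemma C.1, each particle has expected normalized weight $(1\pm\kappa)/N$. Hence $p=(1\pm\kappa)X$ and $1-p=(1\pm\kappa)(1-X)$. Since either $p\le X$ or $1-p\le1-X$, it follows that
$$|p-X|\le2\kappa X(1-X),\qquad p(1-p)\le(1+\kappa)X(1-X).$$
Multinomial resampling and Jensen's inequality give
$$\mathbb E[X_{t+1}^u(1-X_{t+1}^u)\mid\mathcal F_t]\le\Big(1-\frac1N\Big)p(1-p)\le\Big(1-\frac1{2N}\Big)X(1-X).$$
This proves (C.1). Since $q(u)=\mathbb EX_T^u$, summing the drifts gives $|q(u)-F(u)|\le2\kappa\cdot2N\cdot F(u)$. Finally, Lemma C.1 gives $F(ua)=F(u)\pi(a\mid u)h(ua)(1\pm\kappa)$, which implies (C.2). ∎

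**Proof of Theorem 5.1.** Consider the nonempty, compact, convex, finite-dimensional set
$$\mathcal K=\Big\{h:\ g/2\le h\le2g,\ \ \sum_a\pi(a\mid u)h(ua)=1\text{ for all }u\Big\}.$$
The two lemmas apply to every $h\in\mathcal K$ with $H=2L$. Let $r_h(ua)$ be the left side of (C.2). It is continuous in $h$ and satisfies $|\log r_h|\le\zeta$ for some $\zeta=O(L^2/N)$. Define
$$\Psi(h)(ua)=\frac{g(ua)/r_h(ua)}{\sum_b\pi(b\mid u)g(ub)/r_h(ub)}.$$
Then $\Psi(h)/g\in[e^{-2\zeta},e^{2\zeta}]$. For $N\ge CL^2$, the continuous map $\Psi$ therefore sends $\mathcal K$ into itself. By Brouwer's theorem, it has a fixed point $h$.

At this fixed point, $q(a\mid u)=\pi(a\mid u)h(ua)r_h(ua)$ is proportional in $a$ to $\tilde\pi(a\mid u)$. Both are probability distributions, so they agree for every $u$. Hence $q=\tilde\pi$.

Finally, $1\le G/h\le1+4L/N$. This gives $1\le m\le1+4L/N$ and $|\log(G/g)|\le2\zeta+4L/N$. ∎

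### C.2 The final stretch

Let $T_0=T-\ell$ with $\ell\ge1$, and let $N\ge2$. In this subsection we count time from $T_0$, so that $t=0,\dots,\ell$. Suppose the potentials on this stretch are
$$G(ua)=g(ua)\frac{D(ua)}{D(u)},\qquad1\le D\le L,\qquad D=1\text{ at times }0\text{ and }\ell.\tag{C.3}$$
Define $\mu_t(f)=\rho_t(f/D)/\rho_t(1/D)$. Then $\mu_t=\rho_t$ at both ends of the stretch. We say that the stretch has an *exact start* if $\mathbb E\mu_0$ is the marginal of $\tilde\pi$ on prefixes of length $T_0$.

**Lemma C.3 (One-step expansion).** *For $|f|\le1$ and $k\le N$,*
$$\mathbb E_t\mu_{t+1}f=\mu_tPf-\frac{\mu_t(D)}N\,\mu_t\Big(\frac{P[g(f-\mu_tPf)]}D\Big)+O_L(N^{-2}),\tag{C.4}$$
$$\mathbb E_t|\mu_{t+k}f-\mu_tP^kf|=O_L(\sqrt{k/N}).\tag{C.5}$$
*For $f\ge0$,*
$$\mathbb E_t\mu_{t+1}f\le(1+O_L(1/N))\,\mu_tPf.\tag{C.6}$$

*Proof.* Under $\mathbb E_t$, the next propagated particles are independent with common law
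$$\nu(ua)=\mu_t(u)D(u)\pi(a\mid u)/\mu_t(D).$$
Their weights in $\mu_{t+1}$ are proportional to $\omega(ua)=\mu_t(D)g(ua)/D(u)\in[L^{-2},L^2]$. For any $\psi$,
$$\nu(\omega\psi)=\mu_tP\psi,\qquad\nu(\omega^2\psi)=\mu_t(D)\,\mu_t(P[g\psi]/D).$$
Put $U=N^{-1}\sum_i\omega_i(f_i-\mu_tPf)$ and $\Delta=N^{-1}\sum_i\omega_i-1$. Then
$$\mu_{t+1}f-\mu_tPf=\frac U{1+\Delta}=U-U\Delta+U\Delta^2-\frac{U\Delta^3}{1+\Delta}.$$
Both $U$ and $\Delta$ are averages of bounded, centered i.i.d. variables, and $1+\Delta\ge L^{-2}$. So the last two terms have mean $O_L(N^{-2})$. Also $\mathbb E_t[U\Delta]=\nu(\omega^2(f-\mu_tPf))/N$. This proves (C.4).

Each one-step error thus has conditional mean and second moment $O_L(1/N)$. Telescoping over $k$ steps gives a martingale of variance $O_L(k/N)$ plus a drift $O_L(k/N)$. This proves (C.5).

For $f\ge0$, symmetry and independence give
$$\mathbb E_t\mu_{t+1}f\le\nu(\omega f)\,\mathbb E_t\Big[N\Big/\sum_{j\ge2}\omega_j\Big].$$
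Applying $1/(1+z)=1-z+z^2/(1+z)$ to the average of the other $N-1$ weights proves (C.6). ∎

**Lemma C.4 (A slowly varying correction).** *For all $L,\tau\ge1$ and $\delta>0$ there is $C$ with the following property. Whenever $N\ge C$ and $\ell\le\tau N$, there is $D$ as in (C.3), with $|D(ua)-D(u)|\le C/N$, such that every exact start gives $\|q-\tilde\pi\|_{\rm TV}\le\delta$.*

*Proof.* Implied constants depend only on $L$ and $\tau$. We write $g_t$ and $D_t$ for the values at time $t$ along a trajectory.

**Step 1 (Choosing a time scale).** We use the energy-increment argument from the regularity lemma [9]. Fix an integer $J\ge2$ and assume $N\ge J^{2J}$. For $0\le j\le J$, put
$$k_j=\lfloor N/J^{2J}\rfloor\,J^{2(J-j)},\qquad s_j(t)=k_j\lfloor t/k_j\rfloor.$$
Draw $t$ uniformly from $\{0,\dots,\ell-1\}$, and independently draw a trajectory from $\tilde\pi$. Let $\mathcal G_j$ be generated by $s_j(t)$ and the prefix at time $s_j(t)$. These $\sigma$-fields increase with $j$.

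Hence $Z_j=\mathbb E[g_{t+1}\mid\mathcal G_j]$ is a martingale in $j$. It takes values in $[1,L]$, because $w$ does. Its squared increments have total mean at most $L^2$, so we can fix $j<J$ with
$$\mathbb E|Z_{j+1}-Z_j|\le L/\sqrt J.\tag{C.7}$$

**Step 2 (Defining $D$).** Set $D_\ell=1$ and, for $t<\ell$,
$$\chi_t=\min\Big\{1,\ \frac J{k_j}\operatorname{dist}\big(t,\,k_j\mathbb Z\cup\{\ell\}\big)\Big\},\qquad D_t=1+\chi_t\,(Z_j(t)-1).$$
This is a function of the prefix at time $t$, and it satisfies (C.3). The cutoff $\chi$ vanishes at time $\ell$ and wherever $Z_j$ can jump. Therefore
$$|D_{t+1}-D_t|\le LJ/k_j\le2LJ^{2J+1}/N.$$

Write $k=k_{j+1}\le N/J^2$ and $s=s_{j+1}(t)$. Then $|D_t-D_s|\le L/J$. At most $2(\ell+2N)/J$ times have $\chi_t<1$. Together with (C.7), this gives
$$\frac1N\sum_{t<\ell}\tilde{\mathbb E}|Z_{j+1}(t)-D_s|=O(J^{-1/2}).\tag{C.8}$$

**Step 3 (Averaging the bias).** Let $|f|\le1$ be a function of the full trajectory, and put $f_t=P^{\ell-t}f$. By the exact start and (C.4),
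$$qf-\tilde\pi f=-\frac1N\sum_{t<\ell}\mathbb EB_t+O(1/N),$$
where
$$B_t=\mu_t(D)\Big\{\mu_t\big(P[gf_{t+1}]/D\big)-\mu_t(f_t)\,\mu_t(Pg/D)\Big\}.$$

Let $\langle\cdot\rangle_s$ denote expectation over a trajectory whose prefix at time $s$ is drawn from $\mu_s$ and then continued by $P$. By (C.5), replacing $\mu_t$ by $\mu_sP^{t-s}$ in the four bounded integrals changes $\mathbb EB_t$ by $O(1/J)$. The resulting expression is
$$\langle D_t\rangle_s\,\big\langle D_t^{-1}g_{t+1}(f_{t+1}-\mu_sf_s)\big\rangle_s.$$
Next replace $D_t$ by $D_s$ and $f_{t+1}$ by $f_s$. This costs $O(1/J+\langle|f_{t+1}-f_s|\rangle_s)$ and leaves
$$\mu_s(D)\,\big\langle(f_s-\mu_sf_s)\,g_{t+1}/D_s\big\rangle_s.$$

When we sum over all $t$ with the same $s$, we may replace $g_{t+1}$ by $Z_{j+1}(t)$, by the definition of $Z_{j+1}$. We may then subtract $1$ from $Z_{j+1}/D_s$, because $\langle f_s-\mu_sf_s\rangle_s=0$.

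By (C.6) and the exact start, $\mathbb E\langle\psi\rangle_s=O(\tilde{\mathbb E}\psi)$ for every fixed $\psi\ge0$. Therefore
$$|qf-\tilde\pi f|=O\Big(\frac1J+\frac1N\sum_{t<\ell}\tilde{\mathbb E}|f_{t+1}-f_s|+\frac1N\sum_{t<\ell}\tilde{\mathbb E}|Z_{j+1}(t)-D_s|\Big).$$
Under $\tilde\pi$, the sequence $f_t$ is a martingale bounded by $1$, so $\sum_t\tilde{\mathbb E}(f_{t+1}-f_s)^2\le k$. The middle term is thus at most $\sqrt{k\ell}/N=O(1/J)$. By (C.8), the total is $O(J^{-1/2})$. It remains to choose $J$ large in terms of $L,\tau,\delta$. ∎

### C.3 Restoring the terminal reward

**Proof of Theorem 5.2.** We will choose integers $\tau\ge\tau_0\ge1$ depending only on $L$ and $\delta$. If $T\le\tau N$, apply Lemma C.4 to the whole horizon and take $\hat V=V^*D$. Otherwise put $\ell=\tau N$ and $T_0=T-\ell$.

**Step 1 (An accurate twist).** Apply Theorem 5.1 to the task truncated at $T_0$, with terminal reward $V^*$. This gives odds potentials $G^\circ=ge^d$ up to time $T_0$. Here $|d|\le\beta/N$ with $\beta=O(L^2)$, and we assume $N\ge4\beta$. These potentials provide an exact start.

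After $T_0$, define $G^\circ$ by Lemma C.4 with accuracy $\delta/2$. Write $d_s$ for the value of $d$ at the prefix of length $s$. The product of $G^\circ$ along a full trajectory is
$$\frac{\phi}{V^*(\varnothing)}\exp\Big(\sum_{s=1}^{T_0}d_s\Big).$$

**Step 2 (Undoing the corrections).** Call $s\in\{1,\dots,T_0\}$ *old* if $s\le T_0-\tau_0N$, and *recent* otherwise. Define
$$b_t=\sum_{\substack{s\text{ old}\\\lceil(s+T_0)/2\rceil=t}}d_s\quad(t\le T_0),\qquad b_t=\frac1\ell\sum_{s\text{ recent}}d_s\quad(t>T_0).$$
Each $b_t$ is a function of the prefix of length $t$. We have $|b_t|\le2\beta/N\le1/2$ and $\sum_tb_t=\sum_sd_s$.

Set $G=G^\circ e^{-b}$. Let $\hat V(u)$ be $V^*(\varnothing)$ times the product of $G$ along $u$. Then $\hat V=\phi$ at time $T$, and $|\log(G/g)|=O_{L,\tau,\delta}(1/N)$.

**Step 3 (The change has little effect).** We apply Lemma 2.1, taking expectations under $G^\circ$. For $t>T_0$ we have $|b_t|\le\beta\tau_0/\ell$. These times contribute at most $\beta^2\tau_0^2/\tau$ in total.

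Now let $t\le T_0$ be a time with a nonempty sum, and let $s$ be the largest index in that sum. Then $b_t$ depends only on the prefix of length $s$, and $t-s\ge(T_0-s)/2$. Let $p_u$ be the $\rho_t$-mass of the extensions of $u$. Writing the variance as half the mean squared difference of two draws gives
$$\operatorname{Var}_{\rho_t}(b_t)\le\frac{8\beta^2}{N^2}\sum_{|u|=s}p_u(1-p_u).$$
Since $\mathbb E[p_u(1-p_u)]=\frac N{N-1}\mathbb E[X_t^u(1-X_t^u)]$, inequality (C.1) yields
$$\mathbb E\operatorname{Var}_{\rho_t}(b_t)\le\frac{16\beta^2}{N^2}\,e^{-(T_0-s)/(4N)}.$$
Different times $t$ have different old indices $s$. Summing the geometric series gives
$$\mathrm{KL}(\mathbb P_{G^\circ}\,\|\,\mathbb P_G)\le80\beta^2e^{-\tau_0/4}+\beta^2\tau_0^2/\tau.\tag{C.9}$$
This bound does not depend on the choice of $D$. Choose $\tau_0$ and then $\tau$ so that it is at most $\delta^2/2$. By Pinsker's inequality, the two output laws differ by at most $\delta/2$, so $\|q-\tilde\pi\|_{\rm TV}\le\delta$.

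Finally, $|\log(G/g)|\le C/N$ implies $|\log m|\le C/N$. For $N\ge C$, the Bellman error is therefore at most $2C/N$. ∎

**Proof of Corollary 5.3.** Put $M=\min\{T,1/\varepsilon\}$, so that $\varepsilon+1/T\le2/M$. Let $C$ be the constant of Theorem 4.1, and choose $c>0$ with $C\sqrt{2c}<1-\delta$. That theorem with $n=\lfloor cM\rfloor$ gives $N^\star>cM$. If $n=0$, this inequality is trivial.

For the upper bound, telescoping (C.4) with $D\equiv1$ shows that $V^*$ has error $O_L(T/N)$. Hence $N^\star=O_{L,\delta}(T)$. If $\varepsilon>0$, Theorem 5.2 with $N=\lceil2C(L,\delta)/\varepsilon\rceil$ gives $N^\star=O_{L,\delta}(1/\varepsilon)$. ∎

## D Proofs in Section 6

**Lemma D.1.** *In (C.3), let $D=w$ at all times strictly between $0$ and $\ell$. Then every exact start gives $\|q-\tilde\pi\|_{\rm TV}=O_L(\sqrt\ell/N)$.*

*Proof.* We may assume $\ell\le N^2$. For $|\psi|\le1$ and $y=\mu_tP\psi$,
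$$P[g(\psi-y)]=\big(P[g\psi]-Pg\,P\psi\big)+w\,(P\psi-y).$$
When $D=w$, the second term contributes exactly zero to (C.4). The first term is a covariance, bounded in absolute value by $L\sqrt{\operatorname{Var}_P\psi}$. Thus, for $1\le t<\ell$,
$$|\mathbb E_t\mu_{t+1}\psi-\mu_tP\psi|=O_L\Big(N^{-1}\mu_t\big(\sqrt{\operatorname{Var}_P\psi}\big)+N^{-2}\Big).$$
The step $t=0$ has error $O_L(1/N)$.

Let $|f|\le1$ and $f_t=P^{\ell-t}f$, and put $Q=\sum_{t<\ell}\mathbb E\mu_t(\operatorname{Var}_Pf_{t+1})$. Note that $\operatorname{Var}_P(f_{t+1}^2)\le4\operatorname{Var}_Pf_{t+1}$. For either $\psi=f_{t+1}$ or $\psi=f_{t+1}^2$, Cauchy–Schwarz bounds the sum of the expected errors by
$$A=O_L\big((1+\sqrt{\ell Q})/N+\ell/N^2\big).$$
Since $Pf_{t+1}^2=f_t^2+\operatorname{Var}_Pf_{t+1}$, telescoping the second choice gives $Q\le1+A=O_L(1+\sqrt Q)$. Hence $Q=O_L(1)$. Telescoping the first choice gives $|qf-\tilde\pi f|\le A=O_L(\sqrt\ell/N)$. ∎

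**Proof of Proposition 6.1.** The case $N=1$ is trivial. Before time $T$, the stated reward model equals $V^*w$. Its value at the empty prefix does not affect the algorithm, so Lemma D.1 applies with $\ell=T$. ∎

**Proof of Proposition 6.2.** Apply Lemma C.2 with $h=g$ and $H=L$. Put
$$r(ua)=\frac{q(a\mid u)}{\tilde\pi(a\mid u)}=(1\pm\kappa)\frac{R(ua)}{R(u)}.$$
The identity $Pr=1$ gives $|PR-R|\le2\kappa$.

Let $R_t$ and $r_t$ be the values along a trajectory drawn from $\tilde\pi$. Since $R_0=R_T=1$, telescoping $(R_t-1)^2$ gives
$$\sum_{t<T}\tilde{\mathbb E}(R_{t+1}-R_t)^2=-2\sum_{t<T}\tilde{\mathbb E}\big[(R_t-1)(R_{t+1}-R_t)\big]\le4T\lambda\kappa.$$
We have $r\ge1/4$, so $-\log r\le-(r-1)+O((r-1)^2)$. The linear term has mean zero. Therefore
$$\mathrm{KL}(\tilde\pi\,\|\,q)=O\Big(\sum_{t=1}^T\tilde{\mathbb E}(r_t-1)^2\Big)=O(T\kappa^2+T\lambda\kappa)=O(TL^4/N^3).$$
Pinsker's inequality completes the proof. ∎

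**Proof of Proposition 6.3.** We may assume that $N$ is large in terms of $L$. Repeat the construction in Appendix C.3 with Lemma D.1 in place of Lemma C.4. Take $\tau_0=\lceil2\log N\rceil$ and $\tau=\lceil\sqrt N\rceil$. The final stretch contributes $O_L(\sqrt{\tau N}/N)=O_L(N^{-1/4})$. By (C.9) and Pinsker's inequality, undoing the corrections contributes $O_L(N^{-1/4}\log N)$. ∎
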